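\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Ax}{A_{\mathbf x}}
\newcommand{\U}{\mathcal U_\beta}
\allowdisplaybreaks

\title{\Large Bregman Convergence without Stability in Statistical Inverse Problems: Octahedral Norms and Sharp Rates on $\ell^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract} Joseph and Rajan recently stated a Bregman error bound for Tikhonov regularization with $m$ random samples on non-reflexive Banach spaces. The bound blows up as the regularization parameter $\lambda$ tends to zero. For the squared loss and a priori parameter rules, we ask when Bregman convergence survives the loss of stability. Take a separable dual space with its norm as the penalty. Then the norm is octahedral if and only if, for some problem, the regularized solutions converge in the Bregman distance for every true solution and yet fail to be bounded in probability. On a space with no copy of $\ell^1$, this cannot happen for any continuous, even, coercive convex penalty. On $\ell^1$ we consider operators that are diagonal in an orthonormal system with weights of order $k^{-a}$, with Gaussian noise and approximation error $O(\lambda^\beta)$, $0<\beta<1$. Every estimator has worst-case expected Bregman error at least of order $m^{-\kappa}$, where $\kappa=\beta(2a+1)/(2+2a+2a\beta)$. Under a growth condition that covers the Legendre example of Joseph and Rajan, the choice $\lambda=1/m$ is asymptotically minimax with the exact constant, although its solutions diverge in norm. For the Rademacher system the worst-case error has order $\lambda^\beta+m^{-\kappa}$ for all $0\le\lambda\le1$, so even interpolation of the noise is rate optimal.

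\medskip
\noindent\textbf{Keywords:} Inverse problem $\cdot$ Statistical learning $\cdot$ Bregman distance $\cdot$ Octahedral norm $\cdot$ Minimax lower bound

\section{Introduction}

Tikhonov regularization solves an ill-posed equation $Au=g$ approximately by minimizing a data misfit plus $\lambda$ times a convex penalty. In Banach spaces its error is commonly measured by a Bregman distance \cite{BO}. For deterministic noise of size $\delta$, with the subgradient taken at the regularized solution, Hofmann, Kindermann and Math\'e \cite{HKM} bound this distance by an approximation error plus a multiple of $\delta^2/\lambda$. The second term reflects the usual rule that $\lambda$ must not be too small.

In a statistical inverse problem, $g$ is observed with noise at $m$ random points, and the known bounds have the same shape. Blanchard and M\"ucke \cite{BM} obtained optimal rates in Hilbert spaces. Bubba, Burger, Helin and Ratti \cite{BBHR} proved Bregman rates for homogeneous convex penalties. Rastogi, Bubba, Helin and Ratti \cite{RBHR} gave upper and lower rates in norm for $\ell^1$ regularization with a tuned parameter. Joseph and Rajan \cite{JR} consider non-reflexive spaces and assume that the noise-free regularized solutions converge in norm at the rate $\lambda^\beta$. For the norm penalty, the squared loss and bounded outputs, their Theorem 2 and Corollary 3 state a Bregman error of order
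\begin{equation}\label{JRbound}
\lambda^\beta+\frac{1}{\lambda^{3}\sqrt m},\qquad\text{which is }\ m^{-\frac{\beta}{2(3+\beta)}}\ \text{ for the best }\lambda .
\end{equation}
They leave optimality open. Their experiment on $\ell^1$, which has Gaussian noise, uses $\lambda=1/m$. For this choice \eqref{JRbound} grows like $m^{5/2}$, yet the reported Bregman errors decrease.

This paper explains that observation and determines the spaces in which it can occur. We quote \eqref{JRbound} only for comparison, and no result of \cite{JR} enters our proofs. We show that, in the model of their experiment, the expected Bregman error is asymptotic to an explicit multiple of $m^{-1/7}$, while the norms of the regularized solutions grow at least like $m^{1/3}$. Over the corresponding smoothness class, no estimator improves on these divergent solutions, even by a constant factor. For independent sign features, the second term of \eqref{JRbound} can be replaced by one that does not depend on $\lambda$ at all, and we find the exact order of the worst-case error for every $\lambda\in[0,1]$.

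The cause is geometric. If an a priori rule converges in the Bregman distance of the norm for every true solution, then its solutions are bounded in probability or the norm is octahedral. Conversely, every separable dual space with an octahedral norm carries a problem on which unregularized least squares converges in the Bregman distance and is unbounded. For continuous, even, coercive convex penalties in general, the phenomenon requires a copy of $\ell^1$. In particular it never occurs in a reflexive space.

The closest work on interpolation concerns benign overfitting \cite{BLLT}. The prediction error of minimum $\ell^1$ norm interpolation was determined for isotropic Gaussian features in \cite{WDY}, and it can diverge for sign features \cite{BS}. It is known that interpolation can succeed under a weaker loss when it fails under the squared loss \cite{Muth}, and that thresholded basis pursuit can recover the signs of sparse vectors \cite{SZ,TB}. These papers do not treat Bregman errors of ill-posed problems. Octahedral norms come from Banach space theory: Godefroy \cite{God} showed that a space has an equivalent octahedral norm exactly when it contains $\ell^1$. We know of no earlier link between them and the convergence of regularization methods. Our minimax lower bound uses the standard coordinatewise testing argument, as applied to the Hamming loss in \cite{NT}. The main work lies in attaining that bound without tuning, and in the characterization.

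Section \ref{sec2} fixes the model and the assumptions. The results are stated in Section \ref{sec3} and proved in Section \ref{sec4}. Section \ref{sec5} applies them to the example of \cite{JR}, and Section \ref{sec6} lists what remains open.

\section{Problem setting}\label{sec2}

Let $B$ be a real Banach space, and let $A$ be an injective linear map from $B$ to the measurable real functions on a metric space $X$. Put $S_x(u)=(Au)(x)$. When the true solution is $u\in B$, we observe $z=\{(x_i,y_i)\}_{i=1}^m$ with
\[
y_i=(Au)(x_i)+\eta_i .
\]
The pairs $(x_i,\eta_i)$ are i.i.d., their law does not depend on $u$, $\E\eta_i^2<\infty$ and $\E(\eta_i\mid x_i)=0$. The law of $x_i$ is denoted by $\rho_X$. The operator together with the law of $(x_i,\eta_i)$ is called a \emph{problem on $B$}.

On $\R^m$ we use the inner product $\langle v,w\rangle_m=\frac1m\sum_i v_iw_i$ and its norm $\|\cdot\|_m$. A function on $X$ is identified with its vector of values at the sample. We write $\Ax u=((Au)(x_i))_{i\le m}$, so that $\Ax^*w=\frac1m\sum_iw_iS_{x_i}$.

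For a continuous convex penalty $\Omega$ and $\lambda>0$, the regularized solution and its subgradient are
\begin{equation}\label{reg}
u_z^\lambda\in\arg\min_{v\in B}\big(\|y-\Ax v\|_m^2+\lambda\Omega(v)\big),\qquad
\xi_z^\lambda=\frac2\lambda\Ax^*(y-\Ax u_z^\lambda)\in\partial\Omega(u_z^\lambda).
\end{equation}
This is the subgradient used in \cite{HKM,JR}. We also allow $\lambda=0$. In that case $u_z^0$ minimizes $\Omega$ among the least squares solutions, and $\xi_z^0$ is any Lagrange multiplier, that is, any element of $\partial\Omega(u_z^0)\cap\operatorname{ran}\Ax^*$. One exists because $\Omega$ is continuous.

\subsection{Definitions and basic results}

\begin{dfn}
The Bregman error at the true solution $u$ is
\[
D_m(u)=\Omega(u)-\Omega(u_z^\lambda)-\langle u-u_z^\lambda,\xi_z^\lambda\rangle\ge0 .
\]
For $\Omega=\|\cdot\|$ it equals $\|u\|-\langle u,\xi_z^\lambda\rangle$.
\end{dfn}

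\begin{dfn}
A parameter rule is a deterministic sequence $\lambda_m\ge0$. It is Bregman consistent if $D_m(u)\to0$ in probability for every $u\in B$. It is stable if the sequence $\|u_z^{\lambda_m}\|$ is bounded in probability for every $u\in B$.
\end{dfn}

\begin{dfn}[\cite{God}]
The norm of $B$ is octahedral if, for every finite-dimensional $F\subset B$ and every $\epsilon>0$, there is a unit vector $e$ such that
\[
\|u+te\|\ge(1-\epsilon)(\|u\|+|t|)\qquad\text{for all }u\in F,\ t\in\R .
\]
\end{dfn}

We use five standard results. In them $\varepsilon$ is a standard Gaussian vector in $\R^m$.
\begin{enumerate}
\item[(T1)] If $F$ is $L$-Lipschitz for the Euclidean norm, then $\Prob\{F(\varepsilon)-\E F(\varepsilon)>t\}\le e^{-t^2/(2L^2)}$ for $t>0$ \cite[Theorem 5.6]{BLM}.
\item[(T2)] Centered jointly Gaussian variables satisfy $\Prob\{|Z_j|\le t_j\ \forall j\}\ge\prod_j\Prob\{|Z_j|\le t_j\}$ \cite{Sid}.
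\item[(T3)] Among convex bodies $K\subset\R^m$ of a given volume, a Euclidean ball minimizes $\E\max_{w\in K}\langle w,\varepsilon\rangle_m$ (Urysohn's inequality, \cite[Chapter 1]{Pis}).
\item[(T4)] For some absolute integer $L$, an $Lm\times m$ matrix of independent fair signs has smallest singular value at least $\sqrt m$ with probability at least $1-2e^{-m}$ \cite[Theorem 4.6.1]{Ver}.
\item[(T5)] Let $\Gamma$ be the average of $m$ i.i.d.\ positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $L$. Then $\Prob\{\|\Gamma-I\|>\delta\}\le2ne^{-m\delta^2/(3L)}$ for $0<\delta<1$ \cite[Theorem 1.1]{Tro}.
\end{enumerate}

\subsection{Assumptions}

The following two conditions are in force throughout.
\begin{enumerate}
\item[(A)] $\sup_x\|S_x\|_{B^*}<\infty$. The regularized solutions exist, and they and their subgradients are selected measurably.
\item[(B)] $\Omega:B\to\R$ is convex, continuous and even, $\Omega(0)=0$, and $\Omega(u)\to\infty$ as $\|u\|\to\infty$.
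\end{enumerate}
The results on rates concern the following model, which contains the example of \cite[Section 5]{JR}.
\begin{enumerate}
\item[(D)] $B=\ell^1$, $\Omega=\|\cdot\|_1$ and $Au=\sum_{k\ge1}a_ku_k\psi_k$. The $\psi_k$ are bounded and orthonormal in $L^2(\rho_X)$, the weights are positive with $a_k\asymp k^{-a}$ for some $a>0$, and $a_k\|\psi_k\|_\infty\to0$. The noise is $\eta=\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon$ is standard Gaussian and independent of the design.
\end{enumerate}
Here $S_x\in c_0$, so minimizers exist by weak* compactness. The noise-free regularized solution $u_\rho^\lambda$ minimizes $\sum_ka_k^2(v_k-u_k)^2+\lambda\|v\|_1$, and it is given by soft thresholding. The smoothness assumption (A2) of \cite{JR}, namely $\|u_\rho^\lambda-u\|_1\le c_\beta\lambda^\beta$, therefore defines the class
\begin{equation}\label{class}
\U=\Big\{u\in\ell^1:\ \sum_k\min\Big(|u_k|,\frac{\lambda}{2a_k^2}\Big)\le c_\beta\lambda^\beta\ \text{ for all }\lambda>0\Big\}.
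\end{equation}
We fix $0<\beta<1$ and $c_\beta>0$. With $\Phi$ the standard normal distribution function, put
\[
\kappa=\frac{\beta(2a+1)}{2(1+a+a\beta)},\qquad
R_m(u)=2\sum_k|u_k|\,\Phi\Big(-\frac{\sqrt m\,a_k|u_k|}{\sigma}\Big).
\]
Note that $\beta/2<\kappa<\beta$. Thus $\kappa$ is more than three times the exponent in \eqref{JRbound}.

\section{Main results}\label{sec3}

We begin with the spaces in which Bregman consistency and stability can come apart.

\begin{theorem}\label{thm1}
Let $B$ be a Banach space. Suppose that, for some problem on $B$ and some penalty satisfying (B), a parameter rule is Bregman consistent but not stable. Then $B$ contains a subspace isomorphic to $\ell^1$. If $\Omega=\|\cdot\|$, then the norm is octahedral.
\end{theorem}

For separable dual spaces the second condition is also sufficient.

\begin{theorem}\label{thm2}
Let $B$ be a separable dual space and let $\Omega$ be its dual norm. A problem on $B$ with a Bregman consistent, unstable parameter rule exists if and only if the norm is octahedral. In that case one can take $\lambda_m=0$, $|\eta_i|\le1$ and weak* continuous functionals $S_x$.
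\end{theorem}

\begin{corollary}\label{cor3}
Suppose that $B$ contains no copy of $\ell^1$, that $A$ is compact for the supremum norm, and that $\E\eta_i^2>0$. If $\Ax$ is almost surely onto for every $m$, then interpolation ($\lambda_m=0$) is not Bregman consistent for any penalty satisfying (B).
\end{corollary}

We turn to rates on $\ell^1$. An \emph{estimator} is a measurable map $z\mapsto(\hat u,\hat\xi)$ with $\hat\xi\in\partial\Omega(\hat u)$. It may use knowledge of $A$, $\rho_X$, $\sigma$ and $\U$. The minimax Bregman error is
\[
\mathcal M_m=\inf_{(\hat u,\hat\xi)}\ \sup_{u\in\U}\ \E\big(\|u\|_1-\langle u,\hat\xi\rangle\big).
\]

\begin{theorem}\label{thm4}
Under (D), we have $\mathcal M_m\ge\sup_{u\in\U}R_m(u)\asymp m^{-\kappa}$ for all $m\ge1$.
\end{theorem}

The next theorem shows that divergent solutions attain this bound, including its constant. It covers the rule $\lambda_m=1/m$, which uses none of $a,\beta,c_\beta,\sigma$.

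\begin{theorem}\label{thm5}
Assume (D), and suppose that $\|\psi_k\|_\infty^2=O(k^{\nu-1})$ with $1\le\nu<2a$. Let $\lambda_m=m^{-\alpha}$ with $1\le\alpha<\frac12+\frac a\nu$. This rule is Bregman consistent, and
\[
\sup_{u\in\U}|\E D_m(u)-R_m(u)|=o(m^{-\kappa}),\qquad
\sup_{u\in\U}\E D_m(u)=(1+o(1))\,\mathcal M_m .
\]
Moreover, for every $u\in\ell^1$ there is $c>0$ such that, with probability tending to one,
\[
\|u_z^{\lambda_m}\|_1\ge c\,m^{(\alpha-\frac12)\frac{a+1}{a}-\frac12}\ge c\,m^{\frac1{2a}} .
\]
\end{theorem}

For the Rademacher system no lower restriction on $\lambda$ is needed.

\begin{theorem}\label{thm6}
Assume (D), with $X=\{-1,1\}^{\mathbb N}$, $\rho_X$ the uniform product measure, and $\psi_k$ the $k$th coordinate. Then
\[
\sup_{u\in\U}\E D_m(u)\asymp\lambda^\beta+m^{-\kappa}
\]
uniformly in $m\ge1$ and $0\le\lambda\le1$. Every rule with $\lambda_m\to0$ is Bregman consistent. For every $u\in\ell^1$, the solution $u_z^0$ interpolates the data almost surely, and for some $c>0$ it satisfies $\|u_z^0\|_1\ge c\,m^{a+1/2}$ with probability tending to one.
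\end{theorem}

The operator in Theorem \ref{thm6} is compact for the supremum norm. Hence the hypothesis on $B$ in Corollary \ref{cor3} cannot be dropped.

\section{Proofs}\label{sec4}

We first prove four lemmas. Lemma \ref{lem1} compares two true solutions observed with the same design and the same noise, and it leads to Theorem \ref{thm1}. Lemma \ref{lem2} describes the class $\U$. Lemma \ref{lem3} reduces the regularized problem to a Gaussian sequence model, and Lemma \ref{lem4} controls one coordinate of the subgradient down to $\lambda=0$.

Under (D), the letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters and on a bound $b\ge1$ for $\|u\|_1$. They never depend on $m$, $\lambda$ or a coordinate index.

\begin{lemma}\label{lem1}
Fix $\lambda\ge0$ and the pairs $(x_i,\eta_i)$. Let $(\hat u,\xi)$ and $(v,\xi_0)$ be the regularized solutions and subgradients for the true solutions $u$ and $u_0$. Then
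\begin{equation}\label{mono}
0\le\langle\hat u-v,\xi-\xi_0\rangle\le\langle u-u_0,\xi-\xi_0\rangle ,
\end{equation}
and for every $\theta\ge0$,
\begin{multline}\label{key}
\Omega(u+\theta v)\ge\Omega(u)+\theta\Omega(v)-D_m(u)\\
-\theta\big[\Omega(2u-u_0)+\Omega(2u_0-u)+D_m(u)+D_m(u_0)\big].
\end{multline}
\end{lemma}

\begin{proof}
Put $d=(\hat u-u)-(v-u_0)$. If $\lambda>0$, then $\xi-\xi_0=-\frac2\lambda\Ax^*\Ax d$. If $\lambda=0$, then $\hat u-u$ and $v-u_0$ are both least squares solutions for the data $\eta$, so $\Ax d=0$, while $\xi-\xi_0\in\operatorname{ran}\Ax^*$. In both cases $\langle d,\xi-\xi_0\rangle\le0$. Together with the monotonicity of $\partial\Omega$, this gives \eqref{mono}.

The subgradient inequality yields $\langle\hat u,\xi\rangle\ge\Omega(\hat u)$ and $\langle\hat u-v,\xi_0\rangle\le\Omega(\hat u)-\Omega(v)$. The middle term of \eqref{mono} is therefore at least $\Omega(v)-\langle v,\xi\rangle$, and
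\begin{equation}\label{vxi}
\langle v,\xi\rangle\ge\Omega(v)-\langle u-u_0,\xi\rangle-\langle u_0-u,\xi_0\rangle .
\end{equation}
The subgradient inequality also yields
\begin{equation}\label{approx}
\Omega(u+h)\ge\Omega(u)-D_m(u)+\langle h,\xi\rangle\qquad(h\in B).
\end{equation}
By (B) we have $\Omega\ge0$, so $h=u-u_0$ gives $\langle u-u_0,\xi\rangle\le\Omega(2u-u_0)+D_m(u)$. In the same way $\langle u_0-u,\xi_0\rangle\le\Omega(2u_0-u)+D_m(u_0)$. Insert these bounds in \eqref{vxi} and apply \eqref{approx} with $h=\theta v$.
\end{proof}

\begin{lemma}\label{lem2}
Assume (D), and let $Q_m(u)=\sum_k\min\big(|u_k|,1/(\sqrt m\,a_k)\big)$. For $u\in\U$ and $n,m\ge1$,
\[
\sum_{k\ge n}|u_k|\le Cn^{-\frac{2a\beta}{1-\beta}},\qquad Q_m(u)\le Cm^{-\kappa}.
\]
In particular $\U$ is bounded in $\ell^1$. Moreover, $\sup_{u\in\U}R_m(u)\asymp m^{-\kappa}$.
\end{lemma}

\begin{proof}
Take $\lambda=Cn^{-2a/(1-\beta)}$, with $C$ so large that $\lambda/(2a_k^2)>c_\beta\lambda^\beta$ for all $k\ge n$. For these $k$ the minimum in \eqref{class} must equal $|u_k|$. This gives the first bound.

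Let $k_m=m^{(1-\beta)/(2+2a+2a\beta)}$. A direct calculation shows that
\[
m^{-1/2}k_m^{a+1}=(m^{-1/2}k_m^{-a})^\beta=m^{-\kappa},\qquad k_m^{(2a+1)\beta}=m^{\kappa(1-\beta)}.
\]
The terms of $Q_m(u)$ with $k\le k_m$ sum to at most $Cm^{-1/2}k_m^{a+1}$. For $k>k_m$ and $\lambda=m^{-1/2}k_m^{-a}$ we have $1/(\sqrt m\,a_k)\le C\lambda/(2a_k^2)$. By \eqref{class}, the remaining terms sum to at most $C\lambda^\beta$. Hence $Q_m(u)\le Cm^{-\kappa}$. Since $\Phi(-t/\sigma)\le C\min(1,1/t)$, we also get $R_m(u)\le Cm^{-\kappa}$.

For the reverse inequality let $u_k=\theta/(\sqrt m\,a_k)$ for $k\le k_m$, and $u_k=0$ otherwise. The sum in \eqref{class} is at most
\[
C\min(\theta m^{-\kappa},\lambda k_m^{2a+1})\le C(\theta m^{-\kappa})^{1-\beta}(\lambda k_m^{2a+1})^\beta=C\theta^{1-\beta}\lambda^\beta .
\]
Thus $u\in\U$ for a small constant $\theta>0$, and $R_m(u)=2\Phi(-\theta/\sigma)\|u\|_1\ge cm^{-\kappa}$.
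\end{proof}

The next two lemmas use the closed, convex, symmetric set
\[
K=\{w\in\R^m:\ a_j|\langle w,\psi_j\rangle_m|\le1\text{ for all }j\}.
\]
We abbreviate $\hat u=u_z^\lambda$ and $\xi=\xi_z^\lambda$. For $\lambda>0$, the residual $\zeta(y)=y-\Ax\hat u$ is the metric projection of $y$ onto $\frac\lambda2K$. Indeed, $\zeta\in\frac\lambda2K$ by \eqref{reg}, and for $w\in\frac\lambda2K$,
\[
\langle y-\zeta,w-\zeta\rangle_m=\langle\hat u,\Ax^*w\rangle-\tfrac\lambda2\|\hat u\|_1\le0 .
\]
The identity in the following lemma resembles the debiasing of the Lasso \cite{ZZ}. Sparsity is not available here, so we control the remainder through the symmetry of the noise.

\begin{lemma}\label{lem3}
Under the hypotheses of Theorem \ref{thm5}, let $\|u\|_1\le b$, $N=m^{(\alpha-1/2)/a}$ and $\tau_k=\sqrt m\,\lambda_m/(2a_k)\asymp(k/N)^a$. There are $\epsilon>0$ and, for large $m$, a set of designs of probability at least $1-C/m$ with the following property. Given a design in this set, there are independent standard Gaussian variables $Z_k$ such that, with conditional probability at least $1-C/m$,
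\begin{equation}\label{seq}
\big|\sqrt m\,a_k(\hat u_k-u_k)+\tau_k\xi_k-\sigma Z_k\big|\le m^{-\epsilon}\qquad\text{for all }k\le N .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the residual.} Fix any design and let $f=\Ax u$. A metric projection is firmly nonexpansive, so
\[
\|\zeta(f+\sigma\varepsilon)-\zeta(\sigma\varepsilon)\|_m^2\le\langle\zeta(f+\sigma\varepsilon)-\zeta(\sigma\varepsilon),f\rangle_m\le\lambda_m\|u\|_1\le b/m .
\]
The map $\zeta$ is odd, so $\zeta(\sigma\varepsilon)$ has mean zero. Hence $\|\E_\varepsilon\zeta(y)\|_m\le\sqrt{b/m}$. For fixed $v\in\R^m$, the function $\varepsilon\mapsto\sqrt m\langle\zeta(y),v\rangle_m$ is $\sigma\|v\|_m$-Lipschitz. By (T1),
\begin{equation}\label{tail}
\Prob_\varepsilon\big\{\sqrt m\,|\langle\zeta,v\rangle_m|>t\|v\|_m\big\}\le Ce^{-ct^2}\qquad(t>0).
\end{equation}

\emph{Step 2: the design.} Choose $\gamma$ with $(\alpha-\frac12)/a<\gamma<1/\nu$. Put $n=\lceil m^\gamma\rceil$, $\delta=m^{-(1-\gamma\nu)/4}$ and $\Gamma=(\langle\psi_j,\psi_k\rangle_m)_{j,k\le n}$. We keep the designs for which
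\begin{equation}\label{design}
\|\Gamma-I\|\le\delta,\qquad\|\psi_j\|_m^2\le4(j/n)^\nu\quad\text{for all }j>n .
\end{equation}
Since $\sum_{j\le n}\psi_j^2\le Cn^\nu$, the first condition fails with probability at most $2n\exp(-cm^{(1-\gamma\nu)/2})$, by (T5). The scalar Chernoff bound gives $\Prob\{\|\psi_j\|_m^2>t\}\le\exp(-ctm/j^{\nu-1})$ for $t\ge4$. So the second condition fails with probability at most $\sum_{j>n}\exp(-cjm/n^\nu)$. Both bounds are $O(1/m)$. From now on we fix a design satisfying \eqref{design}.

\emph{Step 3: the support.} If $j>n$ and $\hat u_j\ne0$, then $|\xi_j|=1$. By \eqref{design} and $n\ge N$,
\[
\sqrt m\,|\langle\zeta,\psi_j\rangle_m|=\tau_j>c\,(j/N)^{a-\nu/2}\|\psi_j\|_m .
\]
By \eqref{tail}, this happens for some $j>n$ with probability at most $C\sum_{j>n}\exp(-c(j/N)^{2a-\nu})$. This sum is $O(1/m)$, because $2a>\nu$ and $n/N$ is at least a positive power of $m$.

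\emph{Step 4: the first $n$ coordinates.} For $k\le n$ define
\[
q_k=\sum_{j\le n}(\Gamma^{-1})_{kj}\psi_j,\qquad o_k=\sum_{j\le n}(\Gamma^{-1/2})_{kj}\psi_j,\qquad Z_k=\sqrt m\langle o_k,\varepsilon\rangle_m .
\]
The $o_k$ are orthonormal for $\langle\cdot,\cdot\rangle_m$, so the $Z_k$ are independent standard Gaussian variables. The $q_k$ are biorthogonal to $\psi_1,\dots,\psi_n$, and $\|q_k-\psi_k\|_m+\|q_k-o_k\|_m\le C\delta$. Let $f'=\sum_{j>n}a_ju_j\psi_j$. If $\hat u$ is supported in $\{1,\dots,n\}$, then
\[
\sum_{j\le n}a_j(\hat u_j-u_j)\psi_j=f'+\sigma\varepsilon-\zeta .
\]
Pair this with $\sqrt m\,q_k$ and use $\sqrt m\langle\psi_k,\zeta\rangle_m=\tau_k\xi_k$. The expression inside the modulus in \eqref{seq} then equals
\[
\sqrt m\langle q_k,f'\rangle_m+\sigma\sqrt m\langle q_k-o_k,\varepsilon\rangle_m-\sqrt m\langle q_k-\psi_k,\zeta\rangle_m .
\]
By \eqref{design}, $\|f'\|_m\le b\sup_{j>n}a_j\|\psi_j\|_m\le Cn^{-a}$. The first term is thus $O(m^{1/2-\gamma a})$, and $\gamma a>\frac12$. By (T1) and \eqref{tail}, the other two terms have modulus at most $\sqrt\delta$ for all $k\le n$, except with probability $Cne^{-c/\delta}=O(1/m)$. This proves \eqref{seq}.
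\end{proof}

The last lemma is proved by a leave-one-out argument in the dual problem.

\begin{lemma}\label{lem4}
Under the hypotheses of Theorem \ref{thm6}, let $\|u\|_1\le b$, $\lambda\ge0$ and $\Lambda=\lambda+m^{-a-1/2}$. There is a constant $C_0$ such that
\begin{equation}\label{sign}
\Prob\{\xi_k\ne\sgn u_k\}\le Ce^{-cma_k^2u_k^2}\qquad\text{whenever }a_k^2|u_k|\ge C_0\Lambda .
\end{equation}
Further, $\Ax$ is almost surely onto, and $\|u_z^0\|_1\ge cm^{a+1/2}-b$ with probability at least $1-Ce^{-cm}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the dual problem.} Fix $k$, and let $K_k\supset K$ be the set obtained by dropping the $k$th constraint. Almost surely, every vector of $\{-1,1\}^m$ occurs infinitely often among the $\psi_j$. Then $\Ax$ is onto, and $K$ and $K_k$ are bounded polytopes. Put
\[
J(w)=\langle w,y\rangle_m-\tfrac\lambda4\|w\|_m^2 .
\]
Almost surely $J$ has a unique maximizer $w^*$ on $K$ and a unique maximizer $w$ on $K_k$. For $\lambda=0$ this holds because $y$ has a density given the design.

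We claim that $\xi=\Ax^*w^*$. For $\lambda>0$ this follows from the projection property, with $w^*=2\zeta/\lambda$. For $\lambda=0$ write $\xi=\Ax^*w'$. Then $w'\in K$ and $J(w')=\|\hat u\|_1$, while $J\le\|\hat u\|_1$ on $K$. So $w'=w^*$, and also $\|u_z^0\|_1=\max_KJ$. Next,
\begin{equation}\label{loo}
a_k\langle w,\psi_k\rangle_m\ge1\quad\Longrightarrow\quad\xi_k=1 .
\end{equation}
Otherwise $w\ne w^*$ and $w^*+s(w-w^*)\in K$ for small $s>0$. By concavity $J$ is at least $J(w^*)$ at these points, which contradicts uniqueness.

\emph{Step 2: size of the dual solution.} We show that, with probability at least $1-Ce^{-cm}$,
\begin{equation}\label{size}
\|w\|_m\le C/\Lambda,\qquad\max_KJ\ge c/\Lambda-b .
\end{equation}
Apply (T4) to the set $I$ of the first $Lm$ indices different from $k$. On the resulting event, every $v\in K_k$ satisfies
\begin{equation}\label{radius}
\|v\|_m^2\le\sum_{j\in I}\langle v,\psi_j\rangle_m^2\le\sum_{j\in I}a_j^{-2}\le Cm^{2a+1}.
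\end{equation}
By (T1), $\|y\|_m\le C$ except with probability $e^{-cm}$. Since $J(w)\ge0$, we have $\lambda\|w\|_m\le4\|y\|_m$. Together with \eqref{radius} this gives the first inequality in \eqref{size}.

For the second, fix a design satisfying \eqref{radius}. Each $\sqrt m\langle\varepsilon,\psi_j\rangle_m$ has the law of a standard Gaussian variable $Z$. By (T2),
\begin{align*}
\Prob_\varepsilon\{m^{a+1/2}\varepsilon\in K\}&\ge\prod_{j\ge1}\Prob\{|Z|\le c(j/m)^a\}\\
&\ge\exp\Big(m\int_0^\infty\ln\Prob\{|Z|\le cs^a\}\,ds\Big)=e^{-Cm}.
\end{align*}
The Gaussian density is at most $(2\pi)^{-m/2}$, and the unit ball of $\|\cdot\|_m$ has volume at most $(2\pi e)^{m/2}$. So $K$ has at least the volume of a $\|\cdot\|_m$-ball of radius $cm^{a+1/2}$. By (T3), the function $\varepsilon\mapsto\max_{v\in K}\langle v,\varepsilon\rangle_m$ has mean at least $cm^{a+1/2}$. It is $Cm^a$-Lipschitz by \eqref{radius}. Hence, except with probability $e^{-cm}$, some $v\in K$ satisfies $\langle v,\varepsilon\rangle_m\ge cm^{a+1/2}$.

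For $0<\theta\le1$ the point $\theta v/(\Lambda m^{a+1/2})$ lies in $K$. Since $|\langle\cdot,\Ax u\rangle_m|\le b$ on $K$, the value of $J$ at this point is at least $(c\theta-C\theta^2)/\Lambda-b$. A small constant $\theta$ gives \eqref{size}. The case $\lambda=0$ proves the last assertion of the lemma.

\emph{Step 3: one coordinate.} By symmetry we may assume $u_k>0$. Since $a_k^2u_k\le C$, a large $C_0$ makes $\Lambda$ as small as we wish in \eqref{sign}. Suppose first that $t=a_ku_k\le t_0$, where $t_0\le1$ is a small constant chosen below. Put $h=t\psi_k+\sigma\varepsilon$, so that $y=h+\sum_{j\ne k}a_ju_j\psi_j$. Since $w\in K_k$, on the event \eqref{size} we have
\begin{equation}\label{align}
\langle w,h\rangle_m\ge\langle w,y\rangle_m-b\ge J(w)-b\ge c/\Lambda-2b\ge c/(2\Lambda).
\end{equation}

Let $\mathcal F$ be the $\sigma$-field generated by $h$ and the vectors $\psi_j$, $j\ne k$. The vector $w$ is $\mathcal F$-measurable. By Bayes' formula, given $\mathcal F$ the entries of $\psi_k$ are independent signs with means $\mu_i=\tanh(th_i/\sigma^2)$.

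The function $s-\tanh s$ is $1$-Lipschitz and is bounded by $|s|^3/3$ in modulus. So, given $\psi_k$, the quantity $\|\mu-th/\sigma^2\|_m$ has mean at most $Ct^3$ and is $t/(\sigma\sqrt m)$-Lipschitz in $\varepsilon$. For any $\delta>0$, it is at most $Ct^3+\delta t$ except with probability $e^{-\delta^2\sigma^2m/2}$. Choose the constants $\delta$ and $t_0$ small. Then \eqref{size} and \eqref{align} give a constant $c_1>0$ such that
\[
\langle w,\mu\rangle_m\ge\frac{t}{\sigma^2}\langle w,h\rangle_m-\|w\|_m(Ct^3+\delta t)\ge\frac{2c_1t}{\Lambda}
\]
with probability at least $1-Ce^{-cm}$. On the $\mathcal F$-measurable event $\|w\|_m\le C/\Lambda$, Hoeffding's inequality gives
\[
\Prob\big\{\langle w,\psi_k-\mu\rangle_m<-c_1t/\Lambda\ \big|\ \mathcal F\big\}\le e^{-cmt^2}.
\]
Thus $a_k\langle w,\psi_k\rangle_m\ge c_1a_k^2u_k/\Lambda$ with probability at least $1-Ce^{-cmt^2}$. For $C_0\ge1/c_1$, the implication \eqref{loo} proves \eqref{sign} in this case.

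In general, choose a constant $\theta\in(0,1)$ with $\theta b\max_ja_j\le t_0$. Let $u'$ be $u$ with $u_k$ replaced by $\theta u_k$, and let $\xi'$ be its subgradient for the same design and noise. By \eqref{mono}, $\xi_k'\le\xi_k\le1$. The case already treated applies to $u'$, and it proves \eqref{sign} with $C_0/\theta$ in place of $C_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
By (B) there is $\gamma>0$ with $\Omega(v)\ge\gamma\|v\|$ whenever $\|v\|$ is large. Being continuous and convex, $\Omega$ is $L$-Lipschitz on some ball $\{\|v\|\le\varrho\}$. For the norm penalty take $\gamma=L=\varrho=1$. We claim that, for every finite-dimensional $F\subset B$ and every $\epsilon>0$, there is a unit vector $e$ with
\begin{equation}\label{oct}
\Omega(u+te)\ge\Omega(u)+\gamma|t|-\epsilon\qquad(u\in F,\ \|u\|+|t|\le\varrho).
\end{equation}
By compactness and the Lipschitz property, it suffices to obtain this for finitely many given pairs $(u,t)$. Let $U$ be a finite symmetric set that contains their first components.

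Since the rule is not stable, there are $u_0\in B$, $\delta>0$ and $m_j\to\infty$ such that the regularized solution for $u_0$ at sample size $m_j$ has norm at least $j$ with probability at least $\delta$. Generate the data for all true solutions from the same pairs $(x_i,\eta_i)$. Bregman consistency gives $\max_{u\in U\cup\{u_0\}}D_{m_j}(u)\to0$ in probability. We can therefore choose one realization for each $j$ so that this maximum tends to zero and the regularized solutions $v_j$ for $u_0$ satisfy $\|v_j\|\ge j$.

For $t\ge0$ apply \eqref{key} with $\theta=t/\|v_j\|$. The bracket in \eqref{key} stays bounded and $\theta\to0$, so
\[
\liminf_{j\to\infty}\Omega\big(u+tv_j/\|v_j\|\big)\ge\Omega(u)+\gamma t\qquad(u\in U).
\]
Because $\Omega$ is even and $U=-U$, the same holds for $t<0$ with $|t|$ on the right. Taking $e=v_j/\|v_j\|$ for a large $j$ proves \eqref{oct}.

For the norm penalty, \eqref{oct} and homogeneity give octahedrality. For general $\Omega$, choose $e_1,e_2,\dots$ successively by \eqref{oct}, with $F=\spn(e_1,\dots,e_{n-1})$ and $\epsilon=2^{-n-1}\gamma\varrho$ at step $n$. If a finite sequence satisfies $\sum_n|t_n|=\varrho$, adding up these inequalities gives
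\[
L\Big\|\sum_nt_ne_n\Big\|\ge\Omega\Big(\sum_nt_ne_n\Big)\ge\frac{\gamma\varrho}2 .
\]
Hence $(e_n)$ is equivalent to the unit vector basis of $\ell^1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Necessity is part of Theorem \ref{thm1}. For sufficiency, let $B_*$ be the predual and let $(d_n)$ be dense in $B$.

\emph{Step 1: vectors and functionals.} Starting from $F_0=\{0\}$ and $G_0=\{0\}$, we construct unit vectors $e_n\in B$, the spaces $F_n=\spn(e_1,d_1,\dots,e_n,d_n)$, and increasing finite-dimensional spaces $G_n\subset B_*$ such that
\begin{enumerate}
\item[(i)] $e_n$ annihilates $G_{n-1}$, and $\|u+te_n\|\ge(1-2^{-n})(\|u\|+|t|)$ for $u\in F_{n-1}$ and $t\in\R$;
\item[(ii)] $\sup\{\langle u,g\rangle:g\in G_n,\ \|g\|\le1\}\ge(1-2^{-n})\|u\|$ for $u\in F_n$.
\end{enumerate}
To get (i), apply octahedrality $1+\dim G_{n-1}$ times. This gives unit vectors $e^i$ with
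\[
\Big\|u+\sum_is_ie^i\Big\|\ge(1-2^{-n})\Big(\|u\|+\sum_i|s_i|\Big)\qquad(u\in F_{n-1}).
\]
By counting dimensions, some unit vector $e_n=\sum_is_ie^i$ annihilates $G_{n-1}$. It has $\sum_i|s_i|\ge1$, so (i) holds. Property (ii) is obtained from the compactness of the unit sphere of $F_n$.

The $e_j$ are linearly independent and $G_n$ separates the points of $F_n$. So there is $f_n\in G_n$ with $\langle e_j,f_n\rangle=\delta_{jn}$ for $j\le n$. By (i) this holds for all $j$. Let $H_n$ be the space of those $g\in G_n$ that vanish on every $e_j$. Then $H_{n-1}\subset H_n$ and $G_n=H_n\oplus\spn(f_1,\dots,f_n)$.

We list functionals $S_1,S_2,\dots$ in stages. At stage $n$, first append unit vectors that extend the basis of $H_{n-1}$ to a basis of $H_n$, and then append $f_n/(n\|f_n\|)$. Call the position of this last functional $j_n$. The list is linearly independent, and its first $j_n$ members span $G_n$.

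\emph{Step 2: the problem.} Let $X=\mathbb N$, $(Au)(j)=\langle u,S_j\rangle$ and $\rho_X(j)=\pi_j\propto2^{-j^2}$. At the point $j_n$ the noise is $\pm1/\|f_n\|$ with equal probabilities. At all other points it is zero. Then $\|S_j\|\le1$, and $|\eta_i|\le1$ since $\|f_n\|\ge1$. By (ii) and the density of $\bigcup_nF_n$, the space $\bigcup_nG_n$ is norming, so $A$ is injective. Minimizers exist by weak* compactness.

The probability that a point larger than $j$ is drawn before $j$ is at most $\sum_{i>j}\pi_i/\pi_j\le4^{-j}$. By the Borel--Cantelli lemma, almost surely the sampled points form an initial segment of $\mathbb N$ for all large $m$, and its length tends to infinity. Consider such an $m$. Let $n$ be the largest index for which $j_n$ is sampled, and let $G\supset G_n$ be the span of the sampled functionals.

By linear independence, the least squares solutions are the vectors that match the average output at each sampled point. These are the vectors that agree on $G$ with
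\[
u+\sum_{k\le n}t_ke_k,\qquad t_k=k\cdot(\text{average of the noise signs at }j_k).
\]
Here $|t_k|\le k$. For each fixed $k$, the law of large numbers gives $t_k\to0$ almost surely. Since $\xi_z^0\in G$ and $\|\xi_z^0\|\le1$, we have $\|u_z^0\|=\langle u+\sum_{k\le n}t_ke_k,\xi_z^0\rangle$, and therefore
\begin{equation}\label{defect}
0\le D_m(u)\le\Delta_m:=\|u\|+\sum_{k\le n}|t_k|-\|u_z^0\| .
\end{equation}

\emph{Step 3: convergence.} Let $l<n$ and $u'\in F_l$. Put $w_k=u'+\sum_{j\le k}t_je_j$ and $\epsilon_k=2^{-k}(\|u'\|+k^2)$. The triangle inequality, (i) and (ii) give, in turn,
\begin{align*}
\|w_l\|&\ge\|u\|-\|u-u'\|-\sum_{k\le l}|t_k|,\\
\|w_k\|&\ge\|w_{k-1}\|+|t_k|-\epsilon_k\qquad(l<k\le n),\\
\|u_z^0\|&\ge\|w_n\|-\epsilon_n-\|u-u'\| .
\end{align*}
Adding these inequalities, we obtain
\[
\Delta_m\le2\|u-u'\|+2\sum_{k\le l}|t_k|+2\sum_{k>l}\epsilon_k .
\]
Let $m\to\infty$, then $l\to\infty$, and then $u'\to u$. It follows that $\Delta_m\to0$ almost surely. By \eqref{defect}, the rule $\lambda_m=0$ is Bregman consistent.

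Finally take $m=\lfloor1/\pi_{j_k}\rfloor$ and let $k\to\infty$. With probability tending to $1/e$, the point $j_k$ is sampled exactly once, and then $|t_k|=k$. Since $\|u_z^0\|\ge|t_k|-\Delta_m$, the rule is not stable.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor3}}]
The image of the unit ball under $A$ has finite nets of every mesh in the supremum norm. The law of large numbers, applied on these nets, gives $\|\Ax^*\eta\|\to0$ almost surely. For $u=0$, interpolation gives $\langle u_z^0,\Ax^*\eta\rangle=\|\eta\|_m^2\to\E\eta_1^2>0$. Hence $\|u_z^0\|\to\infty$, and Theorem \ref{thm1} excludes Bregman consistency.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm4}}]
Fix $u\in\U$ and take $(s_k|u_k|)_k$ as the true solution, where the $s_k$ are independent fair signs. This vector lies in $\U$. The Bregman error of an estimator is $\sum_k|u_k|(1-s_k\hat\xi_k)$, with $|\hat\xi_k|\le1$.

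Condition on the design and on all signs except $s_k$. The two possible laws of $y$ are Gaussian with covariance $\sigma^2I$. Their means are at Euclidean distance $2\sqrt m\,a_k|u_k|\|\psi_k\|_m$. The conditional mean of $s_k\hat\xi_k$ is at most the total variation distance between these laws. Therefore
\[
\E(1-s_k\hat\xi_k)\ge2\,\E\,\Phi\Big(-\frac{\sqrt m\,a_k|u_k|\|\psi_k\|_m}{\sigma}\Big)\ge2\,\Phi\Big(-\frac{\sqrt m\,a_k|u_k|}{\sigma}\Big).
\]
The last step is Jensen's inequality, since $s\mapsto\Phi(-\sqrt s)$ is convex and $\E\|\psi_k\|_m^2=1$. Summing over $k$ shows that the average risk is at least $R_m(u)$. Lemma \ref{lem2} gives the order of $\sup_{\U}R_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm5}}]
Let $\|u\|_1\le b$ and $n_1=m^{(1-\beta)/(2a)}\le N$. For $k\le n_1$ we have
\[
\tau_k+m^{-\epsilon}\le\omega_m:=Cm^{-\beta/2}+m^{-\epsilon},
\]
and $\omega_m\to0$. Put $Y_k=\sqrt m\,a_ku_k+\sigma Z_k$. On the event \eqref{seq}, the inequality $|Y_k|>\omega_m$ forces $\hat u_k$ to have the sign of $Y_k$, and then $\xi_k=\sgn Y_k$. With $t_k=\sqrt m\,a_k|u_k|>0$, Lemma \ref{lem3} therefore gives, for large $m$,
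\begin{align*}
\big|\E(1-\xi_k\sgn u_k)-2\Phi(-t_k/\sigma)\big|&\le2\Prob\{|t_k+\sigma Z|\le\omega_m\}+C/m\\
&\le C\omega_m\min(1,1/t_k)+C/m ,
\end{align*}
where $Z$ is standard Gaussian. For $k>n_1$ the left side is at most $2$. Multiplying by $|u_k|$ and summing, we get
\begin{equation}\label{exact}
|\E D_m(u)-R_m(u)|\le C\omega_mQ_m(u)+2\sum_{k>n_1}|u_k|+\frac Cm .
\end{equation}
For fixed $u\in\ell^1$, both the right side and $R_m(u)$ tend to zero. This proves Bregman consistency. On $\U$, Lemma \ref{lem2} bounds the right side of \eqref{exact} by $C\omega_mm^{-\kappa}+Cm^{-\beta}=o(m^{-\kappa})$. Theorem \ref{thm4} then gives the minimax statement.

For $k\le N$ we have $\tau_k\le C$, so \eqref{seq} implies $\sqrt m\,a_k|\hat u_k-u_k|\ge\sigma|Z_k|-C$. With probability tending to one, the right side exceeds $1$ for at least $cN$ indices $k\in(N/2,N]$. In that case $\|\hat u\|_1\ge cN^{a+1}m^{-1/2}-b$. This is the asserted growth.
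\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm6}}]
For $\|u\|_1\le b$, Lemma \ref{lem4} gives
\[
\E D_m(u)\le2\sum_{k:\ a_k^2|u_k|<C_0\Lambda}|u_k|+C\sum_k|u_k|e^{-cma_k^2u_k^2}.
\]
If $\lambda_m\to0$, both sums tend to zero by dominated convergence, so the rule is Bregman consistent. For $u\in\U$, the first sum is at most $c_\beta(2C_0\Lambda)^\beta$ by \eqref{class}. The second is at most $CQ_m(u)\le Cm^{-\kappa}$. Since $\beta(a+\frac12)\ge\kappa$, the upper bound follows. The assertions about $u_z^0$ are contained in Lemma \ref{lem4}.

The lower bound $cm^{-\kappa}$ is Theorem \ref{thm4}. It remains to prove the lower bound $c\lambda^\beta$ for $0<\lambda\le1$. Let $k=\lceil\lambda^{-(1-\beta)/(2a)}\rceil$, so that $a_k^2\asymp\lambda^{1-\beta}$. Let $u^\pm$ have the single nonzero coordinate $u_k^\pm=\pm\theta\lambda^\beta$. For every $s>0$,
\[
\min\Big(\theta\lambda^\beta,\frac s{2a_k^2}\Big)\le(\theta\lambda^\beta)^{1-\beta}\Big(\frac s{2a_k^2}\Big)^\beta\le C\theta^{1-\beta}s^\beta .
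\]
Hence $u^\pm\in\U$ for a small constant $\theta$. Use the same design and noise for both. The residual is $1$-Lipschitz in $y$, so $|\xi_k^+-\xi_k^-|\le4a_k^2\theta\lambda^{\beta-1}$, which is at most $1$ for small $\theta$. Consequently
\[
D_m(u^+)+D_m(u^-)=\theta\lambda^\beta(2-\xi_k^++\xi_k^-)\ge\theta\lambda^\beta .\qedhere
\]
\end{proof}

\section{The numerical illustration revisited}\label{sec5}

The example in \cite[Section 5]{JR} is
\[
Au=\sum_{k\ge1}k^{-r}u_kP_{k-1},\qquad u\in\ell^1,
\]
with uniform design on $[-1,1]$ and Gaussian noise. We take the Legendre polynomials $P_j$ in the standard normalization $\|P_j\|_\infty=1$, in line with the definition of the operator there. (The calculation of $\beta$ in \cite{JR} treats them as orthonormal, which changes its value.) Then (D) holds with
\[
\psi_k=\sqrt{2k-1}\,P_{k-1},\qquad a_k=\frac{k^{-r}}{\sqrt{2k-1}},\qquad a=r+\tfrac12,\qquad\nu=2 .
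\]
So Theorem \ref{thm5} applies whenever $r>\frac12$ and $1\le\alpha<(2r+3)/4$.

The experiment uses $r=1$, $u_k=k^{-2}$ and $\lambda=1/m$. Since $\sum_k\min(k^{-2},\lambda k^3)\le C\lambda^{1/5}$ for all $\lambda>0$, this solution lies in $\mathcal U_{1/5}$ for a suitable $c_\beta$, and $\kappa=1/7$. With $Z$ standard Gaussian,
\[
R_m(u)=\E\sum_kk^{-2}\,\mathbf 1\Big\{k^3\sqrt{2k-1}>\frac{\sqrt m}{\sigma|Z|}\Big\}.
\]
The inner sum is asymptotic to $(2\sigma^2Z^2/m)^{1/7}$ and is bounded by a constant multiple of this quantity. Dominated convergence and Theorem \ref{thm5} give
\[
\E D_m(u)\sim\E|Z|^{2/7}\Big(\frac{2\sigma^2}{m}\Big)^{1/7},\qquad
\Prob\big\{\|u_z^{1/m}\|_1\ge cm^{1/3}\big\}\to1 .
\]
For $\beta=1/5$, the rate in \eqref{JRbound} is $m^{-1/32}$. The rule used in the experiment thus converges much faster in the Bregman distance, and it is asymptotically minimax over the class. Its solutions nevertheless leave every bounded subset of $\ell^1$.

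\section{Conclusion and future work}\label{sec6}

In the diagonal $\ell^1$ models of Theorems \ref{thm5} and \ref{thm6}, the exponent $\beta/(2(3+\beta))$ can be raised to $\kappa$, and no estimator does better. The optimal rate needs no tuning, and for the Rademacher system it holds even at $\lambda=0$. The same results show that a small Bregman error on $\ell^1$ does not certify a bounded reconstruction. Among separable dual spaces with the norm penalty, Bregman consistency implies stability for all problems and all a priori rules exactly when the norm is not octahedral.

Several questions remain. We do not know whether interpolation is Bregman consistent for the Legendre system, nor whether it attains the exact minimax constant for the Rademacher system. The construction in Theorem \ref{thm2} uses a noise level that depends on $x$, and it would be of interest to obtain the same conclusion with noise independent of the design. Finally, Theorem \ref{thm1} compares different true solutions at the same $\lambda$, so it does not cover data-driven parameter choices.

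\end{document}
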